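# Shortfall Risk Models with Pairwise Comparisons: A Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preference robust shortfall risk (PRSR) is the largest risk assigned to a position by a convex loss function that agrees with a decision maker's answers. It is known to be tractable when every answer compares a lottery with a sure amount. We determine its complexity when lotteries are compared with each other, for every finite set $Q\subset(0,1)$ of rational values that their distribution functions may take besides 0 and 1. If $|Q|=1$, as for coin flips, the ambiguity set can be nonconvex. We nevertheless obtain an exact convex reformulation for all bounded positions, which is a linear program for discrete polyhedral problems. If $|Q|\ge2$, the model is universal: every subset of a cube defined by finitely many weak polynomial inequalities with rational coefficients is, up to scale, the set of risk vectors compatible with some list of comparisons. Testing consistency, and testing whether PRSR exceeds a threshold, are then complete for the existential theory of the reals. For unrestricted lotteries, approximating the PRSR of a loss in $[0,1]$ within any fixed error below $1/2$ is hard for the same class, and one comparison added to certainty equivalent information makes consistency NP-hard.

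**Key words.** Utility-based shortfall risk, preference robust optimization, pairwise comparison, hidden convexity, existential theory of the reals, universality.

## 1 Introduction

The utility-based shortfall risk measure of Föllmer and Schied [9] assigns to a bounded financial position $Z$ the capital requirement

$$\mathrm{SR}_l(Z):=\inf\{t:\mathbb E[l(-Z-t)]\le0\},\tag{1.1}$$

where $l$ belongs to the class $\mathcal L$ of convex loss functions of Definition 2.1. In insurance, this is the zero utility premium. Since $l$ is rarely known, Delage, Guo and Xu [6] proposed to guard against every member of an ambiguity set $L\subseteq\mathcal L$. By [6, Theorem 2.1], their risk measure is $\mathrm{SR}_L(Z)=\sup_{l\in L}\mathrm{SR}_l(Z)$. The associated decision problem is

$$\text{(PRSRP)}\qquad\min_{x\in X}\ \mathrm{SR}_L(-c(x,\xi)),\tag{1.2}$$

where $c(x,\xi)$ is the random loss caused by decision $x$.

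The simplest preference information is a choice between two lotteries. Here a *lottery* has finitely many rational payoffs with rational probabilities. A *questionnaire* $\mathcal D=\{(W_k,Y_k)\}_{k=1}^K$ records that each $W_k$ is at most as risky as $Y_k$. It defines

$$L(\mathcal D):=\{l\in\mathcal L:\ \mathrm{SR}_l(W_k)\le\mathrm{SR}_l(Y_k),\ k=1,\dots,K\},\tag{1.3}$$

and is *consistent* if this set is nonempty. We call an answer a *certainty equivalent (CE) answer* if one of its lotteries is constant, and a *proper comparison* otherwise.

Proper comparisons are tractable for expected utility (Armbruster and Delage [3]) and for general convex risk measures (Delage and Li [7]). For shortfall risk, the linear program of [6] covers CE answers only, and the discussion following [6, Proposition 3.1] points out that arbitrary pairs seem harder to accommodate. The obstacle is that a comparison means

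$$\mathbb E[l(-W_k-t)]\le0\le\mathbb E[l(-Y_k-t)]\quad\text{for some }t,$$

so the unknown function is evaluated at unknown points. The recent extension to prospect theory by Zhang, Delage and Xu [14] also uses questions designed to give linear constraints. We know of no exact tractable formulation, and no hardness result, for (1.3).

In this paper, we settle the question for every choice of the probabilities used in the questionnaire. A *format* is a nonempty finite set $Q\subset(0,1)\cap\mathbb Q$. A lottery has format $Q$ if its distribution function takes values in $Q\cup\{0,1\}$. Thus format $\{p\}$ consists of constants and two-outcome lotteries whose worse outcome has probability $p$.

If $|Q|=1$, we show that (PRSRP) has an exact convex reformulation for convex costs, although $L(\mathcal D)$ need not be convex (Theorem 3.1). Only the questions are restricted: the position being optimized may have any bounded distribution.

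If $|Q|\ge2$, comparisons can express arbitrary bounded systems of weak polynomial inequalities (Theorem 4.1). Consistency and evaluation are then complete for the class $\exists\mathbb R\supseteq\mathrm{NP}$, and no exact mixed-integer linear formulation with rational data exists (Theorem 5.1). With unrestricted lotteries, even the crudest approximation is hard (Theorem 5.2), and a single proper comparison makes the model of [6] NP-hard (Theorem 5.3).

The dividing line has a meaning for questionnaire design. A format identifies all loss functions that are unbounded below exactly when $|Q|\ge2$ (Proposition 2.2). Unless $\mathrm P=\mathrm{NP}$, *a format is tractable if and only if it fails to identify these loss functions.*

Universality theorems go back to Mnëv [11]. We borrow from Abrahamsen, Adamaszek and Miltzow [1, 2] the ideas of shrinking variables to a small range and obtaining products from inversions. Hardness is known for other preference models: Peters [13] proves $\exists\mathbb R$-completeness for multidimensional Euclidean preferences, and Egozcue [8] proves NP-completeness for probabilistic sophistication with unknown beliefs. In our setting all probabilities are known, and the only unknown is one convex function on the line. The new ingredients are a domination lemma (Lemma 3.2) and the realization of arithmetic by two-outcome lotteries (Lemma 4.3).

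Section 2 collects preliminary facts. Section 3 treats $|Q|=1$, Section 4 proves universality, and Section 5 derives the complexity results. Section 6 concludes.

## 2 Preference robust shortfall risk and two-outcome lotteries

**Definition 2.1** *Let $\mathcal L$ be the set of convex non-decreasing functions $l:\mathbb R\to\mathbb R$ with $l(0)=0$ and $l(z)<0$ for $z<0$. We write $u(y):=-l(-y)$ for the associated concave utility.*

Up to additive constants, this is the class used in [6]. For $l\in\mathcal L$, the risk measure $\mathrm{SR}_l$ is monotone, convex and translation invariant, and it is unchanged by positive scaling of $l$. By [6, Lemma 2.3], $\mathrm{SR}_l(Z)$ is the unique root of $t\mapsto\mathbb E[l(-Z-t)]$. Hence

$$\operatorname{sign}(\mathrm{SR}_l(Z)-t)=\operatorname{sign}\mathbb E[l(-Z-t)].\tag{2.4}$$

Throughout, $0<p<q<1$ are fixed rationals, with odds $a:=p/(1-p)$ and $b:=q/(1-q)$. For $x,y\ge0$, let $B_p(x,y)$ pay $-x$ with probability $p$ and $y$ otherwise. Then

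$$\mathrm{SR}_l(B_p(x,y))=t\iff a\,l(x-t)=u(y+t).\tag{2.5}$$

We use the following compact variant of [6, Proposition 4.1], proved in Appendix A.1. Put $\phi_g(z):=(z-g)^+-(-g)^+$.

**Proposition 2.1 (CE answers)** *Let $V_1,\dots,V_r$ be lotteries, and let $A_i(l)=\pm\mathbb E[l(-V_i)]$ with any choice of signs. Suppose that $L=\{l\in\mathcal L:A_i(l)\le0\ \forall i\}$ is nonempty. Let $\mathcal Y$ consist of $0$ and the outcomes of the $-V_i$. For bounded $Z$, we have $\mathrm{SR}_L(Z)\le t$ if and only if some $\lambda\in\mathbb R_+^r$ satisfies*

$$\mathbb E[\phi_g(-Z-t)]\le\sum_{i=1}^r\lambda_iA_i(\phi_g),\qquad g\in\mathcal Y.\tag{2.6}$$

This duality relies on convexity of $L$, which one proper comparison can destroy.

**Example 2.1** Let $W$ pay 1 or 3, and $Y$ pay 0 or 6, with equal probabilities. Both have risk $-3/2$ under $l_1(z)=\max(z,3z)$, and both have risk $-2$ under $l_2(z)=\max(z,3z-2)$. Under $(l_1+l_2)/2$, their risks are $-5/3>-7/4$. Thus $L(\{(W,Y)\})$ is not convex.

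The next fact is elementary and is proved in Appendix A.2. Uniqueness questions of this kind have been studied for premium principles, see Chudziak [4]. We use it only to interpret the dichotomy.

**Proposition 2.2 (Identification)**

*(i) There are $l_1,l_2\in\mathcal L$, both unbounded below, whose risk measures differ but agree on format $\{p\}$.*

*(ii) If $l\in\mathcal L$ is unbounded below, $\tilde l\in\mathcal L$, and $\mathrm{SR}_{\tilde l}=\mathrm{SR}_l$ on format $\{p,q\}$, then $\tilde l$ is a positive multiple of $l$.*

## 3 Tractable formulation of (PRSRP) when the odds are fixed

Let $\mathcal D$ have format $\{p\}$. Each of its lotteries has the law of $m+dH$, where $d\ge0$ and $H$ equals 0 with probability $p$ and 1 otherwise. Let $d_1<\dots<d_n$ be the positive spreads that occur, taking $d_1=1$ if there are none, and put $d_0=0$. Write $w_l(d):=-\mathrm{SR}_l(dH)$.

For $w=(w_0,\dots,w_n)$, put $s_i:=(w_i-w_{i-1})/(d_i-d_{i-1})$. Define the polytope

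$$\mathcal W:=\left\{w\ \middle|\ \begin{array}{l}w_0=0,\qquad 1-p\ge s_1\ge\dots\ge s_n\ge0,\\ m+w_i\ge m'+w_j\quad\text{for all }(m+d_iH,\ m'+d_jH)\in\mathcal D\end{array}\right\}.\tag{3.7}$$

For $w\in\mathcal W$, the numbers $y_i:=d_i-w_i$ increase strictly from $y_0=0$.

**Lemma 3.1 (Attainable certainty equivalents)** *The vectors $(w_l(d_i))_{i=0}^n$ with $l\in L(\mathcal D)$ are exactly the points $w\in\mathcal W$ with $w_1>0$.*

**Proof.** The function $w_l$ is concave and non-decreasing, because $\mathrm{SR}_l$ is convex and monotone. Equation (2.4) and Jensen's inequality give $0<w_l(d)\le(1-p)d$ for $d>0$. Translation invariance turns the answers into the second line of (3.7).

Conversely, let $w\in\mathcal W$ with $w_1>0$. Set $l(z)=z$ for $z\ge0$. Let $u$ interpolate the points $(y_i,aw_i)$ linearly and be constant after $y_n$. Its slopes $as_i/(1-s_i)$ are nonnegative and non-increasing, and the first lies in $(0,1]$. Hence $l\in\mathcal L$. Since $a\,l(w_i)=u(y_i)$, we have $w_l(d_i)=w_i$. ■

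The key step is that a vector of lower bounds on these certainty equivalents can be made tight, all at once, by *increasing* the loss function everywhere.

**Lemma 3.2 (Domination)** *Let $w\in\mathcal W$ with $w_1>0$, and let $l\in\mathcal L$ satisfy $w_l(d_i)\ge w_i$ for all $i$. Then there is $\hat l\in\mathcal L$ with $\hat l\ge l$ on $\mathbb R$ and $w_{\hat l}(d_i)=w_i$ for all $i$.*

**Proof.** Put $f_i:=l(w_i)$. By (2.4), the hypothesis says that $af_i\le u(y_i)$.

*Step 1.* Let $\hat u$ be the least concave majorant of the points $(y_i,af_i)$ on $[0,y_n]$, continued as a constant after $y_n$. Since $f_n=\max_if_i$, it is concave and non-decreasing. Moreover, $\hat u\le u$ on $[0,\infty)$. The numbers $v_i:=\hat u(y_i)/a$ satisfy $v_0=0$ and $f_i\le v_i\le f_n$.

*Step 2.* We claim that, for $1\le i<n$,

$$(v_{i+1}-v_i)(w_i-w_{i-1})\ge(v_i-v_{i-1})(w_{i+1}-w_i).\tag{3.8}$$

If $v_i=f_i$, this follows from $v_{i\pm1}\ge f_{i\pm1}$ and the same inequality for $f$, which holds by convexity of $l$. If $v_i>f_i$, then $\hat u$ is affine on $[y_{i-1},y_{i+1}]$, with slope $\mu\ge0$. The left side of (3.8) minus the right side then equals

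$$\frac\mu a\,(d_i-d_{i-1})(d_{i+1}-d_i)(s_i-s_{i+1})\ge0.$$

*Step 3.* There is $k\ge1$ with $w_0<\dots<w_k=\dots=w_n$, and $v_i=f_n$ for $i\ge k$. On $[0,w_n]$, let $\hat l$ interpolate the points $(w_i,v_i)$. Set $\hat l=l$ on $[w_n,\infty)$ and $\hat l(-y)=-\hat u(y)$ for $y\ge0$. Then $\hat l\ge l$, and by (3.8) $\hat l$ is convex on each of the three intervals.

It is convex across $w_n$, because $\hat l\ge l$ with equality at $w_n$ gives $\hat l'_-(w_n)\le l'_-(w_n)$. Its left and right slopes at 0 satisfy $0<av_1/y_1\le v_1/w_1$, because $w_1\le(1-p)d_1$. Thus $\hat l\in\mathcal L$. Finally, $a\hat l(w_i)=\hat u(y_i)$ for all $i$. ■

The polytope $\mathcal W$ is closed under coordinatewise minima. If nonempty, it therefore has a least element $w^*$, found by minimizing $\sum_iw_i$ (compare [5]).

**Theorem 3.1 (Exact reformulation)** *A questionnaire of format $\{p\}$ is consistent if and only if $\mathcal W$ has a point with $w_1>0$. Suppose that it is consistent and that $c(x,\xi)$ is bounded for each $x$. Let $\mathcal Y:=\{w_i^*,\ w_i^*-d_i:0\le i\le n\}$. Then (PRSRP) with $L=L(\mathcal D)$ is equivalent to*

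$$\begin{aligned}\min_{x\in X,\ t,\ \lambda\in\mathbb R^n_+}\quad&t\\ \text{s.t.}\quad&\mathbb E[\phi_g(c(x,\xi)-t)]\le\sum_{i=1}^n\lambda_i\big[p\,\phi_g(w_i^*)+(1-p)\,\phi_g(w_i^*-d_i)\big],\quad g\in\mathcal Y.\end{aligned}\tag{3.9}$$

*This is a convex program if $X$ and $c(\cdot,\xi)$ are convex. It is a linear program of polynomial size if $X$ is a polyhedron, $\xi$ has finite support, and each $c(\cdot,\xi)$ is a given maximum of finitely many affine functions.*

**Proof.** The first statement is Lemma 3.1. Put $U:=c(x,\xi)-t$.

Suppose that $w_1^*>0$, and let $L^*:=\{l\in\mathcal L:w_l(d_i)\ge w_i^*\ \forall i\}$. Then $L(\mathcal D)\subseteq L^*$. By Lemma 3.2, each $l\in L^*$ lies below some $\hat l$ whose certainty equivalents are $w^*$, and such an $\hat l$ belongs to $L(\mathcal D)$. Hence $\mathrm{SR}_{L(\mathcal D)}=\mathrm{SR}_{L^*}$. Proposition 2.1 with $V_i=d_iH-w_i^*$ gives (3.9).

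Suppose instead that $w_1^*=0$, so that $w^*=0$. The constraint for $g=0$ forces $U\le0$ almost surely. Conversely, if $U\le0$ almost surely, then $\lambda=0$ is feasible and the robust risk is at most $t$. It remains to show that the robust risk exceeds $t$ when $\mathbb E[U^+]>0$. Take $w\in\mathcal W$ with $w_1>0$. Then $\varepsilon w\in\mathcal W$ for $0<\varepsilon<1$, and the function built from it in Lemma 3.1 satisfies $l(z)\ge z^+-a\varepsilon w_n$. Thus $\mathbb E[l(U)]>0$ for small $\varepsilon$.

The last two assertions hold because $\phi_g$ is convex, non-decreasing and has two linear pieces. ■

## 4 Characterization of risk vectors when two odds are used

With one odds, the compatible certainty equivalents form a convex set. With two, no such structure remains.

**Theorem 4.1 (Universality)** *Let*

$$S=\{\theta\in[-1,1]^m:f_1(\theta)\ge0,\dots,f_r(\theta)\ge0\},$$

*where the $f_k$ are rational polynomials, written as sums of monomials with exponents in unary. One can construct in polynomial time a questionnaire $\mathcal D$, lotteries $V_1,\dots,V_m$ and a rational $\kappa>0$ such that*

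$$\{(\mathrm{SR}_l(V_1),\dots,\mathrm{SR}_l(V_m)):l\in L(\mathcal D)\}=\kappa S.$$

*All lotteries have format $\{p,q\}$, at most two outcomes, and payoffs bounded in terms of $p$ and $q$. Proper comparisons involve only format $\{p\}$. From a rational point of $S$, one can compute a piecewise linear member of $L(\mathcal D)$ in polynomial time.*

We first use CE answers to force $l$ to be affine, with free coefficients, on $n$ small intervals. Each interval then performs one arithmetic operation, and proper comparisons copy values between intervals. From now on we normalize $l(1)=1$.

### 4.1 The frame

Let $0\le x<x'$ and $0\le y<y'$. The *$p$-segment* from $(x,y)$ to $(x',y')$ is the set of CE answers stating that $B_p$ has risk zero at these two points and at their midpoint. Define $q$-segments in the same way.

**Lemma 4.1 (Rigidity)** *A function $l\in\mathcal L$ satisfies this $p$-segment if and only if $a\,l(x)=u(y)$, $a\,l(x')=u(y')$, $l$ is affine on $[x,x']$, and $u$ is affine on $[y,y']$. The same holds for $q$-segments with $b$ in place of $a$.*

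**Proof.** The endpoint equations give

$$a\,l\Big(\frac{x+x'}2\Big)\le a\,\frac{l(x)+l(x')}2=\frac{u(y)+u(y')}2\le u\Big(\frac{y+y'}2\Big).$$

The outer terms are equal exactly when both functions are affine on their intervals. ■

Fix $n\ge1$, and put

$$\Delta:=\frac{b-a}{4an},\qquad v_i:=1+i\Delta,\qquad\sigma_i:=1-\frac i{4n},\qquad\gamma_i:=a\Big(1+\frac i{4n}\Big).$$

Note that $av_{4n}=b$. Define nodes by

$$\begin{aligned}x_0&=1,&x_i&=x_{i-1}+2\Delta\sigma_i&&(1\le i\le2n),\\ y_0&=a,&y_i&=y_{i-1}+\Delta\gamma_i&&(1\le i\le4n),\\ z_0&=y_{4n},&z_i&=z_{i-1}+2\Delta b\big(2+\tfrac i{2n}\big)&&(1\le i\le2n).\end{aligned}\tag{4.10}$$

They are bounded independently of $n$. Let $l^\circ$, with utility $u^\circ$, be the piecewise linear function given by

$$l^\circ(0)=0,\qquad l^\circ(x_i)=v_{2i},\qquad u^\circ(y_i)=av_i,\qquad u^\circ(z_i)=bv_{2i},\tag{4.11}$$

with its outermost pieces extended. On $[0,\infty)$, the slopes of $l^\circ$ rise from 1 to 2 in steps of at least $1/(4n)$. Those of $u^\circ$ fall from 1 to $1/3$ in steps of at least $1/(36n)$.

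The *frame* consists of the following CE answers:

- (F1) the $p$-segment from $(0,0)$ to $(1,a)$;
- (F2) the $q$-segments from $(av_{i-1}/b,\,y_{i-1})$ to $(av_i/b,\,y_i)$, for $1\le i\le4n$;
- (F3) the $q$-segments from $(x_{2j-1},z_{2j-1})$ to $(x_{2j},z_{2j})$, for $1\le j\le n$.

*Cell $j$* is the interval $[x_{2j-1},x_{2j}]$, with midpoint $\bar x_j$. Put $\eta:=\Delta/(40n)$.

**Lemma 4.2 (Loss functions satisfying the frame)**

*(i) If $l$ satisfies the frame, then $l=l^\circ$ on $[-y_{4n},1]$, and $u(z_i)=b\,l(x_i)$ for $1\le i\le2n$. Moreover, there are numbers $\alpha_j,\beta_j$ with*

$$l(\bar x_j+h)=l^\circ(\bar x_j+h)+\alpha_j+\beta_jh,\qquad|h|\le\sigma_{2j}\Delta.\tag{4.12}$$

*(ii) Conversely, suppose that $|\alpha_j+\beta_jh|\le\eta$ for all $j$ and all $|h|\le\Delta$. Then some piecewise linear $l\in\mathcal L$, with all slopes in $[1/4,3]$, satisfies the frame and (4.12).*

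**Proof.** We apply Lemma 4.1. Condition (F1) says that $l(z)=z$ on $[-a,1]$. Given this, and since $av_i/b\le1$, condition (F2) says that $u=u^\circ$ on $[y_0,y_{4n}]$. Condition (F3) says that $l$ is affine on each cell, $u$ is affine on each $[z_{2j-1},z_{2j}]$, and $u(z_i)=b\,l(x_i)$. This proves (i).

For (ii), each of $x_1,\dots,x_{2n}$ is an endpoint of exactly one cell. So (4.12) prescribes a change $\varepsilon_i$ of the value at $x_i$, with $|\varepsilon_i|\le\eta$. Make these changes in (4.11), change the value at $z_i$ by $b\varepsilon_i$, and interpolate as before.

The intervals between the $x_i$ have length at least $\Delta$, and those between the $z_i$ have length at least $4b\Delta$. On $[0,\infty)$, each slope of $l$ therefore moves by at most $1/(20n)$, and each slope of $u$ by at most $1/(80n)$. These amounts are less than half the respective steps, so $l$ stays convex, with slopes in $[1/4,3]$. It satisfies the frame by the first paragraph. ■

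### 4.2 Averaging and inversion

Put

$$C:=2+1/a,\qquad\tau:=\eta/(32C^2),\qquad\Lambda:=(b-a)/4=an\Delta.$$

Fix a cell $j$ and drop its index. Write $\sigma=\sigma_{2j}$, $\bar y=y_{4j-1}$, $\gamma^-=\gamma_{4j-1}$, $\gamma^+=\gamma_{4j}$, and

$$\omega^\pm:=1/\sigma+1/\gamma^\pm\in[1,C].$$

Define $W(h):=B_p(\bar x+h,\ \bar y+\gamma^\pm h/\sigma)$, where $\pm$ is the sign of $h$. We call $W(h)$ a *probe* if $\Delta/(16C)\le|h|\le\Delta/4$.

Consider a probe and a number $t$ with $|t|\le2\tau$. Then $|h-t|\le\sigma\Delta$ and $2\tau\le\gamma^\pm|h|/\sigma\le\gamma^\pm\Delta/2$. Thus $\bar x+h-t$ stays in the cell, and $\bar y+\gamma^\pm h/\sigma+t$ stays in the linear piece of $u^\circ$ on the corresponding side of $\bar y$. Since $a\,l^\circ(\bar x)=u^\circ(\bar y)$, the frame implies

$$a\,l(\bar x+h-t)-u(\bar y+\gamma^\pm h/\sigma+t)=a\big[\alpha+\beta h-(\omega^\pm+\beta)t\big].\tag{4.13}$$

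Also $\omega^\pm+\beta\ge1/\gamma^\pm>0$, because $1/\sigma+\beta$ is a slope of $l$. By (2.5), for $|t|\le2\tau$,

$$\mathrm{SR}_l(W(h))=t\iff t=\frac{\alpha+\beta h}{\omega^\pm+\beta}.\tag{4.14}$$

An *averaging cell* has three probes, at $h=\Delta/12,\ \Delta/6,\ \Delta/4$. Its *relation*, between three numbers attached to these probes, is $t_1+t_3=2t_2$.

An *inversion cell* carries the CE answers $\mathrm{SR}_l(W(0))=0$, which mean $\alpha=0$. It has two probes, at

$$h^+:=\frac{\Lambda(\omega^--\omega^+)}{\omega^-},\qquad h^-:=-\frac{\Lambda(\omega^--\omega^+)}{\omega^+}.$$

These offsets are in the permitted range, because $\omega^--\omega^+\in[1/(16an),\,1/(4an)]$. Its relation is $(1-t^+/\Lambda)(1-t^-/\Lambda)=1$.

**Lemma 4.3 (Arithmetic of probes)** *Let each cell be of one of these two kinds, and attach a number in $[-\tau,\tau]$ to each of its probes. These numbers are the risks of the probes under some $l$ satisfying the frame and the answers of the inversion cells if and only if they obey the relation of every cell. In that case $l$ can be taken from Lemma 4.2(ii).*

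**Proof.** *The "only if" part.* In an averaging cell, (4.14) is affine in $h>0$, which gives the relation. In an inversion cell, $t^\pm=\beta h^\pm/(\omega^\pm+\beta)$. If $\beta=0$, both risks vanish. Otherwise

$$\frac1{t^+}+\frac1{t^-}=\frac1\beta\Big(\frac{\omega^+}{h^+}+\frac{\omega^-}{h^-}\Big)+\frac1{h^+}+\frac1{h^-}=\frac1\Lambda.$$

In both cases $\Lambda(t^++t^-)=t^+t^-$, which is the relation.

*The "if" part.* In an averaging cell, let $T$ be the affine function with values $t_1,t_2,t_3$ at the three offsets. Its slope $\mu$ satisfies $|\mu|\le12\tau/\Delta\le1/2$, and $|T(h)|\le15\tau$ for $|h|\le\Delta$. Set

$$\alpha+\beta h:=\omega^+T(h)/(1-\mu).$$

This is at most $30C\tau\le\eta$ in absolute value for $|h|\le\Delta$. Since $\omega^++\beta=\omega^+/(1-\mu)$, the fraction in (4.14) equals $T(h)$ for $h>0$.

In an inversion cell, set $\alpha=0$ and $\beta=\omega^+t^+/(h^+-t^+)$. As $h^+-t^+\ge\Delta/(32C)$, we have $|\beta|\Delta\le32C^2\tau=\eta$. The fraction in (4.14) equals $t^+$ at $h^+$. By the computation above, its value at $h^-$ satisfies the relation together with $t^+$, and so equals $t^-$.

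Lemma 4.2(ii) now supplies $l$, and (4.14) gives the required risks. ■

**Proof of Theorem 4.1.** *Step 1.* Call a system *elementary* if its constraints have the forms

$$s=\text{rational constant},\qquad s\le s',\qquad s+s''=2s',\qquad(1-s)(1-s')=1.$$

Adding constraints $s+s=2s$ if necessary, assume that every variable occurs in a constraint of the last two forms. Let $n$ be the number of such constraints. Take the frame with one averaging or inversion cell for each of them, so that each occurrence of a variable in them has its own probe.

For each variable $s$, choose one of its probes and call it $V_s$. Declare the other probes of $s$ indifferent to $V_s$, and impose $-\tau\le\mathrm{SR}_l(V_s)\le\tau$. Express $s=k$ by $\mathrm{SR}_l(V_s)=\Lambda k$, and express $s\le s'$ by the comparison $(V_s,V_{s'})$. By Lemma 4.3, the attainable vectors $(\mathrm{SR}_l(V_s)/\Lambda)_s$ are exactly the solutions of the system with all $|s|\le2\delta$, where

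$$\delta:=\frac{\tau}{2\Lambda}=\frac1{2560\,aC^2n^2}\le\frac18.$$

*Step 2.* Scale each $f_k$ so that the absolute values of its coefficients sum to at most 1. Introduce a variable for each coefficient, partial product and partial sum. Then $S$ is the projection of the solution set of a system with variables in $[-1,1]$ and constraints

$$\theta=\text{constant},\qquad\theta\ge0,\qquad\theta+\theta'=\theta'',\qquad\theta\theta'=\theta''.$$

Substitute $s=\delta\theta$. Add variables fixed at $0$ and $\pm\delta$, and impose $-\delta\le s\le\delta$ on the substituted variables. A product constraint becomes $ss'=\delta s''$.

Averaging constraints and the zero variable compute averages, negatives and doubles, hence also sums and differences. An inversion constraint computes $J(s):=s/(s-1)$. Products follow from

$$s^2=J\Big(\frac{J(s)+J(-s)}2\Big),\qquad ss'=\Big(\frac{s+s'}2\Big)^2-\Big(\frac{s-s'}2\Big)^2.$$

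Thus each constraint is replaced by a bounded number of elementary ones. Their number does not depend on $\delta$, so we may count $n$ first and then fix $\delta$. If the inputs lie in $[-\delta,\delta]$, all auxiliary values lie in $[-2\delta,2\delta]$.

Step 1 now gives the theorem with $\kappa=\Lambda\delta$. For a rational point of $S$, the formulas in Lemmas 4.2 and 4.3 produce $l$ in polynomial time. ■

**Remark 4.1** Take $p=1/2$. Comparisons of coin flips are tractable by Theorem 3.1, and CE answers are tractable by [6]. Theorem 4.1 uses only these two kinds of information. The difficulty comes entirely from combining them.

## 5 Complexity of (PRSRP)

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to real solvability of systems of polynomial equations and inequalities with integer coefficients. It is $\exists\mathbb R$-complete to decide whether equations of the forms $\theta=1$, $\theta+\theta'=\theta''$ and $\theta\theta'=1$ have a solution in $[1/2,2]^m$ [1, 2]. After halving the variables, it follows that deciding $S\ne\emptyset$ is $\exists\mathbb R$-hard for the sets in Theorem 4.1.

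### 5.1 Exact evaluation

**Theorem 5.1** *Fix a format $Q$ with $|Q|\ge2$, and consider questionnaires $\mathcal D$ and lotteries $Z$ of format $Q$.*

*(i) Deciding whether $\mathcal D$ is consistent is $\exists\mathbb R$-complete.*

*(ii) Deciding whether $\mathrm{SR}_{L(\mathcal D)}(Z)>0$ is $\exists\mathbb R$-complete, even if a piecewise linear member of $L(\mathcal D)$ is supplied.*

*(iii) Every real algebraic number is a rational multiple of some value $\mathrm{SR}_{L(\mathcal D)}(Z)$.*

*Lotteries with at most two outcomes suffice in all three parts.*

**Proof.** *Membership.* Introduce an unknown $t_W$ for each lottery $W$. Let $\zeta$ range over $0$, $-1$ and the numbers $-z-t_W$, where $z$ is a payoff of $W$. Introduce unknowns $f_\zeta$ and $g_\zeta\ge0$, and require

$$f_{\zeta'}\ge f_\zeta+g_\zeta(\zeta'-\zeta),\qquad f_0=0,\qquad f_{-1}<0,\qquad\mathbb E[f_{-W-t_W}]=0,\qquad t_{W_k}\le t_{Y_k}.$$

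A member of $L(\mathcal D)$ gives a solution through its risks, values and subgradients. Conversely, a solution gives the member $l(z)=\max_\zeta\{f_\zeta+g_\zeta(z-\zeta)\}$, with $\mathrm{SR}_l(W)=t_W$. For (ii), add $t_Z>0$.

*Hardness.* Choose $p<q$ in $Q$. Part (i) follows from Theorem 4.1. For (ii), apply that theorem to

$$S':=\{(\theta_0,\theta)\in[-1,1]^{m+1}:\ \theta_0(1-\theta_0)=0,\ \ \theta_0f_k(\theta)\ge0\ \forall k\}.$$

This set contains the origin, which provides the supplied loss function. The robust risk of the lottery representing $\theta_0$ is $\kappa$ if $S\ne\emptyset$, and 0 otherwise.

For (iii), scale the number into $[-1,1]$. Define $S$ by its minimal polynomial and a rational isolating interval. ■

A mixed-integer linear program with rational data and a finite optimal value has a rational optimal value. Part (iii) therefore rules out an exact formulation of that kind, of any size, without any complexity assumption.

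**Remark 5.1** Suppose that the questions concern arbitrary payoffs on a fixed finite probability space with at least two states and positive rational weights. For a fair coin, Theorem 3.1 applies. Every other such space has an event of probability $p\in(0,1/2)$, so Theorem 5.1 applies with $q=1-p$.

### 5.2 Unrestricted lotteries

**Lemma 5.1** *Given the frame, any rational affine inequality in the numbers $\alpha_j,\beta_j$ is equivalent to one CE answer. So is an upper bound on $l(R)$, for rational $R$, by a rational affine function of these numbers.*

**Proof.** The $\alpha_j,\beta_j$ are affine functions of the values $l(x_i)$. The inequality therefore reads

$$\mu\,l(R)+\sum_i\mu_i\,l(x_i)+\mu_0\le0,\qquad\mu\ge0.$$

Where $\mu_i<0$, substitute $l(x_i)=-l(-z_i)/b$. Write $\mu_0$ as a nonnegative multiple of $l(1)=1$ or of $l(-a)=-a$. All coefficients are now nonnegative. If they all vanish, take $W=0$. Otherwise, division by their sum gives $\mathbb E[l(-W)]\le0$ for a lottery $W$. By (2.4), this is the answer $\mathrm{SR}_l(W)\le0$. ■

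A loss with values in $[0,1]$ always has robust risk in $[0,1]$. In the worst case, essentially nothing more can be computed efficiently.

**Theorem 5.2 (Inapproximability)** *Fix a rational $\varepsilon\in(0,1/2)$. Given $\mathcal D$, a piecewise linear member of $L(\mathcal D)$, and a lottery $Z$ with payoffs $0$ and $-1$, it is $\exists\mathbb R$-hard to distinguish*

$$\mathrm{SR}_{L(\mathcal D)}(Z)\ge1-\varepsilon\qquad\text{from}\qquad\mathrm{SR}_{L(\mathcal D)}(Z)\le\varepsilon.$$

*This holds even if $\mathcal D$ has format $\{p,q\}$ apart from one CE answer.*

**Proof.** Use the questionnaire for $S'$, including the constraint $s+s=2s$ for the variable $s=\delta\theta_0$. The three probes of that cell have the same risk $\kappa\theta_0$. By (4.14), its coefficients are $\beta=0$ and $\alpha=\omega^+\kappa\theta_0$. Thus $\theta_0$ is a linear function of $\alpha$. Put

$$R:=2x_{2n}/\varepsilon,\qquad\pi:=\min(1,a)/(6R),\qquad M:=2R/\pi.$$

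By Lemma 5.1, one CE answer imposes $l(R)\le3R+MR\,\theta_0$. The supplied function satisfies it, since its slopes are at most 3. Let $Z_0$ pay $-R$ with probability $\pi$ and 0 otherwise.

If $S=\emptyset$, every consistent $l$ has $l(R)\le3R$ and $l(-1)\le-\min(1,a)$. Hence

$$\mathbb E[l(-Z_0-1)]\le3\pi R-(1-\pi)\min(1,a)<0,$$

and the robust risk of $Z_0$ is at most $1\le\varepsilon R$.

If $S\ne\emptyset$, take a function with $\theta_0=1$ from Lemma 4.2(ii), and add $M(z-x_{2n})^+$ to it. The earlier answers still hold, since their equations (2.5) involve $l$ only on $(-\infty,x_{2n}]$. The new answer holds as well. Now $l(\varepsilon R)\ge M$, and $l(z)\ge z$ for all $z$. Hence

$$\mathbb E[l(-Z_0-(1-\varepsilon)R)]\ge\pi M-R>0,$$

and the robust risk exceeds $(1-\varepsilon)R$. Finally, divide all payoffs by $R$ and replace each $l$ by $l(R\,\cdot)$. ■

**Remark 5.2** Good decisions are also hard to find. Take $\varepsilon=1/25$, $X=[0,1]$ and $c(x,\xi)=-xZ+(1-x)/2$. If $S=\emptyset$, the objective of (PRSRP) is at least $(1-x)/2$, and is at most $\varepsilon$ at $x=1$. If $S\ne\emptyset$, it is at least $(1+x)/2-\varepsilon$, and equals $1/2$ at $x=0$. So a decision whose value is within $1/5$ of the optimum has $x<1/2$ exactly when $S\ne\emptyset$.

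The next proof uses the idea, due to Pardalos and Vavasis [12] and Matsui [10], that a single square can encode many binary choices.

**Theorem 5.3 (One comparison)** *Consistency is NP-hard for questionnaires consisting of CE answers about unrestricted lotteries and one proper comparison, which is between two lotteries of format $\{p\}$.*

**Proof.** *Step 1.* Take a 3-SAT formula with $m$ variables, and put $\theta_{m+1}:=0$. Let $\Theta\subseteq[0,1]^m$ be the polytope defined by

$$\theta_{i+1}/8\le\theta_i\le1-\theta_{i+1}/8,\qquad1\le i\le m,$$

and by requiring the literals of each clause, read as $\theta_i$ or $1-\theta_i$, to sum to at least $1/2$. For $\psi(z):=z(1-z)$, we have

$$\psi(\theta_i)\ge\psi(\theta_{i+1}/8)=\frac{7\theta_{i+1}+\psi(\theta_{i+1})}{64},$$

with equality exactly when $\theta_i$ is an endpoint of its interval. Iterating,

$$\psi(\theta_1)\ge T:=7\sum_{i=2}^m64^{1-i}\theta_i,$$

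with equality exactly when every $\theta_i$ is an endpoint. Such vectors have entries in $[0,1/8]\cup[7/8,1]$, and rounding maps them bijectively to truth assignments. For them, a clause inequality holds exactly when the clause is satisfied. The formula is therefore satisfiable if and only if some $\theta\in\Theta$ has $\theta_1-T\le\theta_1^2$.

*Step 2.* Take the frame with $n=m+1$ cells. Put $h=\Delta/4$ and $\varepsilon=\tau/(2+2\Delta)$. Define $\theta_j:=\alpha_j/(\varepsilon\omega_j^+)$ for $j\le m$. Use Lemma 5.1 to impose $\theta\in\Theta$, $\beta_j=0$ for $j\le m$, and

$$\beta_n=\omega_n^+\varepsilon\theta_1,\qquad\alpha_n+\beta_nh=\omega_n^+\big(\varepsilon\theta_1+\varepsilon^2(\theta_1-T)\big).$$

For $\theta\in\Theta$, these affine perturbations are bounded by $C(2+2\Delta)\varepsilon\le\eta$ on $[-\Delta,\Delta]$. So every $\theta\in\Theta$ is attained, by Lemma 4.2(ii). By (4.14), the probes $W(h)$ of cells $n$ and $1$ have risks

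$$\frac{\varepsilon\theta_1+\varepsilon^2(\theta_1-T)}{1+\varepsilon\theta_1}\qquad\text{and}\qquad\varepsilon\theta_1.$$

The first is at most the second exactly when $\theta_1-T\le\theta_1^2$. We take this as the proper comparison. ■

### 5.3 Answers with a tolerance

Theorem 4.1 uses exact indifferences, but NP-hardness does not depend on them. Let $L_\nu(\mathcal D)$ be the set of $l\in\mathcal L$ with $\mathrm{SR}_l(W_k)\le\mathrm{SR}_l(Y_k)+\nu$ for all $k$. The following theorem is proved in Appendix B.

**Theorem 5.4** *Consider questionnaires with $K$ answers and payoffs in $[0,1]$.*

*(i) There is $c_0=c_0(p,q)>0$ such that, for format $\{p,q\}$ and $\nu=c_0K^{-4}$, it is NP-hard to distinguish $L(\mathcal D)\ne\emptyset$ from $L_\nu(\mathcal D)=\emptyset$.*

*(ii) Fix an integer $N\ge1$. For unrestricted lotteries, one can list in polynomial time questionnaires $\mathcal D_r$, consisting of CE answers only, such that*

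$$L(\mathcal D)\subseteq\bigcup_rL(\mathcal D_r)\subseteq L_{4/N}(\mathcal D).$$

For consistent $\mathcal D$, imposing (2.6) for each nonempty $L(\mathcal D_r)$ gives a conservative formulation of (PRSRP). Its value lies between the values for $L(\mathcal D)$ and $L_{4/N}(\mathcal D)$. By part (i), the running time in part (ii) cannot be polynomial in $N$ unless $\mathrm P=\mathrm{NP}$.

## 6 Conclusion

The complexity of pairwise comparisons in the PRSR model is decided by the probabilities used in the questions. With one odds, every consistent questionnaire leads to an explicit reformulation of (PRSRP), although such questions do not in general identify the loss function. With two odds, loss functions that are unbounded below are identified, but finite questionnaires are as expressive as bounded polynomial systems. The restriction to certainty equivalents in [6] therefore reflects a real obstacle, which appears with the first proper comparison. We have not determined whether consistency remains $\exists\mathbb R$-hard when all answers are strict.

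## A Proofs of Section 2

### A.1 Proof of Proposition 2.1

Put $U=-Z-t$, and suppose that (2.6) holds. For $g=\max\mathcal Y$, the function $\phi_g$ vanishes on $\mathcal Y$, so $U\le\max\mathcal Y$ almost surely. Given $l\in L$, interpolate it linearly on $\mathcal Y$ and continue it as a constant to the left. On $(-\infty,\max\mathcal Y]$, the result dominates $l$ and equals $\sum_g\mu_g\phi_g$ for some $\mu\ge0$. Hence

$$\mathbb E[l(U)]\le\sum_g\mu_g\mathbb E[\phi_g(U)]\le\sum_i\lambda_iA_i(l)\le0.$$

Conversely, suppose that $\mathrm{SR}_L(Z)\le t$, and fix $l_0\in L$. If $\mu\ge0$ and $\sum_g\mu_gA_i(\phi_g)\le0$ for all $i$, then $\sum_g\mu_g\phi_g+\varepsilon l_0\in L$ for every $\varepsilon>0$. Letting $\varepsilon\downarrow0$ gives $\sum_g\mu_g\mathbb E[\phi_g(U)]\le0$. Farkas' lemma now yields $\lambda$. ■

### A.2 Proof of Proposition 2.2

Part (i). Take $l_1(z)=\max(z,2z-1)$ and $l_2(z)=\max(z,(z-a)/2)$. For both, the equation $a\,l(x)=u(y)$ with $x,y\ge0$ reads $y=a\max(x,2x-1)$. Their risk measures thus agree on format $\{p\}$. For large $x$, the equation $b\,l(x)=u(y)$ gives $y=2bx-b$ for $l_1$ and $y=2bx-a$ for $l_2$. So the risk measures differ.

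Part (ii). By continuity, the two risk measures also agree on two-outcome positions with these probabilities and real payoffs. Given $x>0$, choose $y>0$ and $x'>0$ with $a\,l(x)=u(y)=b\,l(x')$. This is possible because $u$ is unbounded above. By (2.5), the same equations hold for $\tilde l$. Hence $\tilde l/l$ has the same value at $x$ and $x'$, while $l(x')=(a/b)\,l(x)$.

Iteration produces points tending to 0, so $\tilde l(x)/l(x)=\tilde l'_+(0)/l'_+(0)$ for all $x>0$. For $y>0$, choosing $x$ with $a\,l(x)=u(y)$ shows that $\tilde l(-y)/l(-y)$ is the same constant. ■

## B Proof of Theorem 5.4

Part (i). Given a 3-SAT formula, define $S\subseteq[-1,1]^m$ by $\theta_i^2\ge1$ and, for each clause, $\pm\theta_i\pm\theta_j\pm\theta_k\ge-1$, with the signs of its literals. To the questionnaire of Theorem 4.1, add the answer

$$\mathrm{SR}_l(B_p(x_{2n}+2,Y))\le0,\qquad Y:=12a(x_{2n}+2).$$

Functions with slopes in $[1/4,3]$ satisfy it. A satisfiable formula therefore gives a consistent questionnaire.

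Conversely, let $l\in L_\nu(\mathcal D)$ with $l(1)=1$. Since $K\ge n$, a small $c_0$ ensures $\nu\le\min(1,\tau)/2$. All constants in $O(\cdot)$ below depend only on $p$ and $q$.

*Step 1.* The added answer gives $a\,l(x_{2n}+1)\le u(Y+1)\le Y+1$. By convexity, $l$ has slopes $O(1)$ on $(-\infty,x_{2n}+1/2]$. Hence each equation $a\,l(x)=u(y)$ or $b\,l(x)=u(y)$ imposed by the frame or by an inversion cell holds with error $O(\nu)$.

Both inequalities in the proof of Lemma 4.1 then have slack $O(\nu)$. A convex function differs from its chord by at most twice the difference at the midpoint. So (F1) gives $l=l^\circ+O(\nu)$ on $[0,1]$, and (F2) then gives $u=u^\circ+O(\nu)$ on $[y_0,y_{4n}]$. Define $\alpha_j,\beta_j$ from the chord of $l$ over cell $j$. By (F3), equation (4.12) holds with error $O(\nu)$.

*Step 2.* Every probe has risk of absolute value at most $\tau+2\nu\le2\tau$. Thus (4.13) applies with error $O(\nu)$, and we still have $\omega^\pm+\beta\ge1/(2a)$. In inversion cells, $\alpha=O(\nu)$.

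The risk of a probe is therefore within $O(\nu)$ of $(\alpha+\beta h)/(\omega^++\beta)$ in an averaging cell, and of $\beta h^\pm/(\omega^\pm+\beta)$ in an inversion cell. These fractions obey the cell relations exactly. Consequently, the numbers $s=\mathrm{SR}_l(V_s)/\Lambda$ lie in $[-4\delta,4\delta]$ and satisfy every elementary constraint with error $O(\nu)$.

*Step 3.* Each polynomial defining $S$ is encoded by a bounded number of operations, each Lipschitz on $[-1/2,1/2]$. Returning to $\theta=s/\delta$ multiplies errors by $O(\delta^{-2})=O(n^4)$. For small $c_0$, the inequalities defining $S$ thus hold with error at most $1/4$. Then $|\theta_i|>3/4$ for all $i$, and no clause has three negative literals. The signs of the $\theta_i$ satisfy the formula.

Finally, a fixed affine change of the payoffs puts them in $[0,1]$ and only alters $c_0$.

Part (ii). Put $\varepsilon=1/N$. For $l\in\mathcal L$, let $\tilde l\in\mathcal L$ be its linear interpolant on $\varepsilon\mathbb Z$. Since $l\le\tilde l\le l(\cdot+\varepsilon)$, we have $\mathrm{SR}_l\le\mathrm{SR}_{\tilde l}\le\mathrm{SR}_l+\varepsilon$.

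For each lottery $W$ in $\mathcal D$, let $r_W$ be the least $t\in\varepsilon\mathbb Z\cap[-1,0]$ with $\mathbb E[\tilde l(-W-t)]\le0$. Then

$$r_W-2\varepsilon\le\mathrm{SR}_l(W)\le r_W.\tag{B.15}$$

The vector $r$ is determined by the signs of at most $2K(N+1)$ linear forms in the $2N$ values of $\tilde l$ at the nonzero grid points of $[-1,1]$. These forms have $(2KN)^{O(N)}$ sign patterns. They can be listed by adding one form at a time and testing each extension by linear programming.

Keep the resulting vectors $r$ for which $r_{W_k}\le r_{Y_k}+2\varepsilon$ for all $k$, and let $\mathcal D_r$ consist of the CE answers (B.15). If $l\in L(\mathcal D)$, its vector is kept and $l\in L(\mathcal D_r)$. If $l\in L(\mathcal D_r)$ for a kept vector, then

$$\mathrm{SR}_l(W_k)\le r_{W_k}\le r_{Y_k}+2\varepsilon\le\mathrm{SR}_l(Y_k)+4\varepsilon.$$

Hence $l\in L_{4/N}(\mathcal D)$. ■
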